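\documentclass[12pt]{article}

\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{On the Undecidability of $L_p$-Gain Bounds for Multivariable Linear Systems, $1<p<\infty$, $p\neq 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the $L_p$-gain bound $\lVert G\rVert_p\le 1$ for stable finite-dimensional linear time-invariant systems in continuous time, with several real inputs and outputs measured pointwise in the Euclidean norm. For every $1<p<\infty$ other than $2$, the bound is shown to be undecidable for rational system matrices of one fixed size. More precisely, every effectively closed subset of a cube is the set of parameters on which some rational family of systems satisfies the bound, and for computable $p$ no other sets occur. It follows that for these exponents the bounded real lemma has no counterpart, strict or non-strict, given by a conic inequality with semialgebraic or even o-minimal data. For finite impulse response systems in discrete time and rational or infinite $p\geq 1$, the strict bound is shown to be decidable if and only if $p\in\{1,2,\infty\}$.
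\end{abstract}

\section{Introduction}
A gain bound for a linear time-invariant (LTI) system is a statement about an infinite-dimensional space of signals, and much of robust control depends on replacing it by a finite-dimensional one. For the $L_2$-gain this is done by the bounded real lemma, a case of the Kalman-Yakubovich-Popov (KYP) Lemma \cite{willems}\cite{rantzer}. The bound holds exactly when a linear matrix inequality is solvable, and it can be decided in exact arithmetic, see also \cite{quadrat}. For positive systems, a linear program does the same for the $L_1$-gain \cite{briat}.

Recent work traces such results to linear dynamics and linear costs on a convex cone \cite{bamieh}\cite{pates}. In particular, Vladu, Megretski and Rantzer \cite{vmr} derive both of the above tests from one conic inequality, placed on the nonnegative orthant for $p=1$ and on the positive semidefinite cone for $p=2$, and they propose bringing further results into this framework. Their two examples raise an evident question: is there a cone which does the same for the other exponents?

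Explicit formulas are available for the gains with $p=1,2,\infty$ and for several mixed norms, along with upper bounds in other cases \cite{chellaboina}. The negative results we are aware of concern different problems. Computing the $p$-norm of a constant matrix is NP-hard for rational $p>1$, $p\ne 2$ \cite{hendrickx}, but that problem is semialgebraic and decidable, and its difficulty comes from the spatial norm. The absence of semialgebraic criteria \cite{kozyakin} and undecidability \cite{blondel} are known for switched systems, and reachability is undecidable under nonconvex input constraints \cite{fijalkow}. Here there is a single linear system, the input is unconstrained and the spatial norm is Euclidean.

The purpose of this paper is to answer the question in the negative for every $1<p<\infty$ with $p\neq2$, and to determine how complicated the gain bound is. We show that a rational family of multivariable systems can satisfy $\lVert G_c\rVert_p\le1$ on any prescribed effectively closed set of parameters $c$ in a cube (Theorem \ref{thm:main}). For computable $p$ this characterizes the sets that occur (Corollary \ref{cor:char}). The bound is therefore undecidable in a fixed dimension (Corollary \ref{cor:undec}). No conic inequality with o-minimal data is equivalent to it or to its strict version (Proposition \ref{prop:cone}), and for rational $p$ semialgebraic storage functions of unlimited complexity do not suffice to certify it (Proposition \ref{prop:storage}). A separate and shorter argument treats the strict bound for finite impulse response systems (Theorem \ref{thm:fir}).

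The idea for $p>2$ is as follows. A least squares observer for a bank of oscillators has gain one, and by strict convexity its nearly extremal inputs have nearly constant modulus. This single quadratic condition splits into one equation per frequency, and these equations can be wired to impose a polynomial differential system on the slowly varying amplitudes. The observer obeys a form of the invariant ellipsoid inequality of \cite{abedor}. The use of sines and differential equations to single out the integers goes back to \cite{richardson}\cite{denef}, and quadratic gates separated in frequency appear in another context in \cite{tao}. The main work is to make the reduction exact, although the equations are only enforced through quadratic penalties.

Section \ref{sec:prel} fixes notation and states the external facts that are used. The results are given in Section \ref{sec:results} and proved in Section \ref{sec:proofs}, and Section \ref{sec:concl} contains conclusions.

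\section{Preliminaries}\label{sec:prel}
All signals are real, $|\cdot|$ is the Euclidean norm, $\lVert u\rVert_p^p=\int|u(t)|^p\,\mathrm{d}t$ and $\mathbb{N}=\{1,2,\dots\}$. A system $G=(A,B,C)$ is given by
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad x(0)=0,$$
with $A$ Hurwitz. Its gain $\lVert G\rVert_p$ is the supremum of $\lVert y\rVert_p/\lVert u\rVert_p$ over nonzero $u\in L_p[0,\infty)$, which is also the norm of the associated convolution operator on the whole line. Taking adjoints and reversing time gives
\begin{equation}\label{eq:dual}
\lVert (A,B,C)\rVert_p=\lVert (A^T,C^T,B^T)\rVert_{p/(p-1)},\qquad 1<p<\infty .
\end{equation}
The same conventions and duality apply in discrete time.

A set $\Omega\subseteq[0,1]^d$ is \emph{effectively closed} if it is obtained from the cube by removing a computably enumerable family of open balls with rational centers and radii. An expansion of the real field is \emph{o-minimal} if each subset of $\R$ definable in it is a finite union of points and intervals. The real field itself, whose definable sets are the semialgebraic ones, is o-minimal and has a decidable first order theory \cite{tarski}. It remains o-minimal when the exponential function is added \cite{wilkie}.

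Every rational positive semidefinite matrix equals $L^TL$ for a rectangular rational $L$, by completion of squares and because positive rationals are sums of rational squares. We also use three known theorems.
\begin{enumerate}
\item[(F1)] Every computably enumerable subset of $\mathbb{N}^j$ has the form $\{n\mid Q(n,n')=0$ for some $n'\in\mathbb{N}^{j'}\}$, where $Q$ is a polynomial with integer coefficients \cite{matiyasevich}.
\item[(F2)] The maximal function $\mathcal{M}f(t)=\sup_{T>0}T^{-1}\int_t^{t+T}|f|$ is bounded on $L_2$ \cite{stein}.
\item[(F3)] Given finitely many disjoint closed unit squares $U_j\subset\R^2$ with integer corners and rational affine maps $\phi_j:U_j\to\R^2$, it is undecidable whether the resulting piecewise affine map has an infinite forward orbit in $\bigcup_jU_j$. This is the form given in \cite{kari} to a theorem of Hooper \cite{hooper}.
\end{enumerate}
The first of these is needed in the following form.

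\begin{lemma}\label{lem:dioph}
If $\Omega\subseteq[0,1]^d$ is effectively closed, then there is a polynomial $P$ with integer coefficients such that
$$\Omega=\{c\in[0,1]^d\mid P(c,n)\ge0\text{ for all }n\in\mathbb{N}^k\}.$$
\end{lemma}
\begin{proof}
Write the removed balls as $|mc-\alpha+\beta|<h$, with $(m,h,\alpha,\beta)$ ranging over a computably enumerable subset of $\mathbb{N}^{2+2d}$. Take $Q$ from (F1) for this subset and put $P=|mc-\alpha+\beta|^2+h^2(Q^2-1)$. At integer arguments, $P<0$ holds exactly when $Q=0$ and $c$ lies in the ball.
\end{proof}

\section{Results}\label{sec:results}
The results are phrased in terms of systems depending on a parameter.

\begin{definition}
A rational family is a family of systems $G_c=(A(c),B(c),C(c))$, $c\in[0,1]^d$, whose entries are quotients of polynomials with integer coefficients, the denominators having no zeros in $[0,1]^d$.
\end{definition}

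For $p=2$, the set $\{c\mid\lVert G_c\rVert_p\le1\}$ is semialgebraic. Our main result describes what happens for the other exponents in $(1,\infty)$.

\begin{theorem}\label{thm:main}
Let $1<p<\infty$ with $p\ne2$, and let $\Omega\subseteq[0,1]^d$ be effectively closed. Then there is a rational family of controllable and observable systems, with $\lVert G_c\rVert_p\ge1$ throughout, such that the following conditions are equivalent for $c\in[0,1]^d$:
\begin{enumerate}
\item[(i)] $c\in\Omega$.
\item[(ii)] $\lVert G_c\rVert_p\le1$.
\end{enumerate}
\end{theorem}

No arithmetic assumption is made on $p$ here. When $p$ is computable, the theorem has a converse.

\begin{corollary}\label{cor:char}
Let $1<p<\infty$ with $p\neq2$ be a computable real number. For $\Omega\subseteq[0,1]^d$, the following conditions are equivalent:
\begin{enumerate}
\item[(i)] $\Omega$ is effectively closed.
\item[(ii)] $\Omega=\{c\mid\lVert G_c\rVert_p\le1\}$ for some rational family.
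\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:undec}
Let $1<p<\infty$ with $p\ne2$.
\begin{enumerate}
\item[(a)] There are fixed numbers of states, inputs and outputs for which no algorithm decides whether a given system with rational matrices satisfies $\lVert G\rVert_p\le1$.
\item[(b)] For each $d$ there is one rational family $G_{c,\alpha}$ on $[0,1]^d\times[0,1]$ such that every closed subset of $[0,1]^d$ equals $\{c\mid\lVert G_{c,\alpha}\rVert_p\le1\}$ for some $\alpha$.
\end{enumerate}
\end{corollary}

In discrete time the strict bound is undecidable as well, already for systems with finite memory.

\begin{theorem}\label{thm:fir}
Let $p\in[1,\infty]$ be rational or infinite. The following conditions are equivalent:
\begin{enumerate}
\item[(i)] There is an algorithm which, given rational matrices $G_0,\dots,G_m$ of any common size, decides whether $y(t)=\sum_jG_ju(t-j)$ has $\ell_p$-gain less than one.
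\item[(ii)] $p\in\{1,2,\infty\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The four statements above are proved in Section \ref{sec:proofs}.
\end{proof}

\begin{remark}
In \cite{vmr}, the supply rate for $p=2$ is linear in the outer product of $(x,u)$ with itself, and a decomposition of matrix trajectories into rank one terms makes the passage to the semidefinite cone lossless. For $p>2$, the inputs that are nearly extremal in our construction must also keep $|u(t)|^2$ nearly constant. This is a linear condition on the matrix trajectory, but its rank one terms need not inherit it. The condition is enforced by the function $\beta$ in the proof of Lemma \ref{lem:deficit}, which vanishes identically when $p=2$.
\end{remark}

\begin{remark}
The proofs use that signals are real and that the spatial norm is Euclidean, and the systems constructed have many inputs and outputs. The results concern exact bounds and do not preclude numerical approximation of the gain. For the strict bound in continuous time we prove Proposition \ref{prop:cone} below, but not undecidability.
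\end{remark}

\subsection{Applications}
We now return to the question of a conic bounded real lemma. The criteria of \cite{vmr} have the form
\begin{equation}\label{eq:conic}
m^*-L^*(\pi^*)\in K^*\quad\text{for some }\pi^*\in X^*,
\end{equation}
or the same with the interior of the dual cone $K^*$. Here $K\subseteq Z$ is a convex cone, $L:Z\to X$ is linear, $m^*\in Z^*$, and $Z,X$ are finite-dimensional.

\begin{proposition}\label{prop:cone}
Let $1<p<\infty$ with $p\ne2$. There are fixed dimensions for which, among the controllable and observable systems, neither $\{G\mid\lVert G\rVert_p\le1\}$ nor $\{G\mid\lVert G\rVert_p<1\}$ is definable in any o-minimal expansion of the real field. In particular, neither bound is equivalent to (\ref{eq:conic}) or its strict version when $Z,X$ are fixed and $K,L,m^*$ depend definably on $G$.
\end{proposition}

This covers polyhedral, semidefinite, copositive, power and exponential cones, as well as cones of nonnegative polynomials of a given degree. One might instead let the size of the certificate depend on the individual system. For the non-strict bound, this fails too.

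\begin{proposition}\label{prop:storage}
Let $1<p<\infty$ with $p\ne2$ be rational. There is a controllable and observable system with rational matrices and $\lVert G\rVert_p=1$ which has the following property. For no filter $\dot\xi=A_f\xi+B_fu$ of any order, with $A_f$ Hurwitz, is there a continuously differentiable semialgebraic function $V(x,\xi)$ satisfying
$$V_x\,(Ax+Bu)+V_\xi\,(A_f\xi+B_fu)\le|u|^p-|Cx|^p\qquad\text{for all }x,\xi,u .$$
\end{proposition}
\begin{proof}
Both propositions are proved in Section \ref{sec:proofs}.
\end{proof}

\section{Proofs}\label{sec:proofs}
Theorem \ref{thm:main} rests on two lemmas. The first describes the nearly extremal inputs of an observer. The second gives a differential system which has no accurate approximate solutions when $c\in\Omega$. Unless stated otherwise, the constants in $\lesssim$ and $O(\cdot)$ are independent of $c$, of time and of the input.

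Let $S$ be a real matrix with spectrum on the imaginary axis, and let $F$ depend continuously on $c\in[0,1]^d$, with $(S,F)$ observable. Put
\begin{equation}\label{eq:observer}
W=\int_0^\infty\ee^{-\tau}\ee^{-S^T\tau}F^TF\ee^{-S\tau}\,\mathrm{d}\tau\succ0,\qquad B=W^{-1}F^T,\qquad A=S-BF .
\end{equation}
Then $W+S^TW+WS=F^TF$, and hence $WAW^{-1}=-I-S^T$. Thus $A$ is Hurwitz and $(A,B)$ is controllable. Let $\Lie$ act on quadratic forms by differentiation along $\dot x=Sx$. The forms $H(x)=|Fx|^2$ and $R(x)=x^TWx$ satisfy $(1+\Lie)R=H$. Define
$$q_0=H-R=\Lie R,\qquad q=(q_0,\Lie q_0,\dots,\Lie^{n_q-1}q_0),$$
where $n_q$ is the dimension of the space of quadratic forms. By the Cayley-Hamilton theorem, $\Lie q=\Gamma q$ for a companion matrix $\Gamma$ which is independent of $c$ and observable from the first coordinate. Along a trajectory of $\dot x=Ax+Bu$, put
$$e=u-Fx,\qquad\rho=R^{p/4},\qquad\eps=\frac{|e|}{\sqrt R}+\frac{|q|}{R},$$
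with the convention $\rho\eps=0$ where $x=0$. Since $\dot x=Sx+Be$, we have
\begin{equation}\label{eq:energy}
\dot R=q_0+2(Fx)^Te,\qquad \dot R+R=|u|^2-|e|^2 .
\end{equation}

\begin{lemma}\label{lem:deficit}
If $2<p<\infty$, $u\in L_p[0,\infty)$ and $x(0)=0$, then
$$\lVert\rho\eps\rVert_2^2\lesssim\lVert u\rVert_p^p-\int_0^\infty R^{p/2}\,\mathrm{d}t .$$
\end{lemma}
\begin{proof}
Let $s=p/2>1$ and $\beta(\chi)=(1+\chi)^s-1-s\chi\ge0$ for $\chi\ge-1$. Where $x\ne0$, put $\chi=|u|^2/R-1$. Then (\ref{eq:energy}) gives
\begin{equation}\label{eq:bregman}
|u|^p-R^s-\frac{\mathrm{d}}{\mathrm{d}t}R^s=R^s\Big(\beta(\chi)+s\frac{|e|^2}{R}\Big).
\end{equation}
Where $x=0$, the left side equals $|u|^p\geq0$. Let $\eps_0=|e|/\sqrt R+|q_0|/R$. If $|e|^2\le R$, then $\chi$ is bounded, so $\chi^2\lesssim\beta(\chi)$, and (\ref{eq:energy}) gives $|q_0|/R\lesssim|\chi|+|e|/\sqrt R$. If $|e|^2>R$, then $|q_0|/R\lesssim1\le|e|/\sqrt R$. In both cases the right side of (\ref{eq:bregman}) is $\gtrsim\rho^2\eps_0^2$. As $x(t)\to0$, integration proves the assertion with $\eps_0$ in place of $\eps$.

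Next let $\psi=\rho q/R$. As a function of $x$ it is homogeneous of degree $s>1$, so it is continuously differentiable, with zero derivative at the origin. From $|\dot R|\lesssim R\eps_0$ and $|q|\lesssim R$ we get $\dot\psi=\Gamma\psi+O(\rho\eps_0)$. The first coordinate of $\psi$ is also $O(\rho\eps_0)$. By output injection, $\Gamma$ may therefore be replaced in this equation by a fixed Hurwitz matrix. Since $\psi(0)=0$, it follows that $\lVert\psi\rVert_2\lesssim\lVert\rho\eps_0\rVert_2$, and $\rho\eps\le\rho\eps_0+|\psi|$ completes the proof.
\end{proof}

Now fix $\Omega$ and take $P$ from Lemma \ref{lem:dioph}. Introduce complex variables $\kappa,b,g,a_1,\dots,a_k$, called \emph{static}, and further complex variables $f_j,f_j',f_j''$ $(0\le j\le k)$ and $h_j$ $(1\le j\le k)$. For the moment the primes are only part of the names. Write $n_0=1$, $n_j=|a_j|^2$ for $j\geq1$, and $\nu_j=n_j|b|^2$, and consider the expressions
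\begin{align}
&f_j''+\nu_j^2f_j &&(0\le j\le k),\label{eq:e1}\\
&\bar f_0f_0'-f_0\bar f_0',\label{eq:e2}\\
&|f_j|^2-|h_jf_0|^2&&(1\le j\le k),\label{eq:e3}\\
&|f_j'|^2+\nu_j^2|f_j|^2-\nu_j^2&&(1\le j\le k),\label{eq:e4}\\
&P(c,n_1,\dots,n_k)+|g|^2.\label{eq:e5}
\end{align}
Let $\Phi_0$ be the sum of their squared moduli. Each monomial of $\Phi_0$ is \emph{balanced}: counting $f_j,f_j',f_j''$ as one variable, it contains every variable as often as its conjugate. The degree $D$ of $\Phi_0$ in the variables and their conjugates is therefore even, and
\begin{equation}\label{eq:Phi}
\Phi=|\kappa|^D\,\Phi_0(\,\cdot\,/|\kappa|)=\sum_{j=1}^M\gamma_j(c)\,v_{j1}\cdots v_{jD}
\end{equation}
is a sum of $M\ge2$ balanced monomials. Here the scaling does not act on $c$, each $v_{jl}$ is a variable or a conjugate variable, and $\gamma_j\in\mathbb{Z}[c]$.

\begin{lemma}\label{lem:gap}
There is $N\in\mathbb{N}$ with the following property. If $c\in\Omega$ and $0<\lambda\le1/2$, then the variables cannot be chosen as continuous functions on $[0,\lambda^{-N}]$, of modulus at most one, such that for all $t$ in this interval
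\begin{enumerate}
\item[(a)] $|v(0)|\ge\lambda$ and $|v(t)-v(0)|\le\lambda^N$ for every static variable $v$,
\item[(b)] $|v(t)-v(0)-\int_0^tv'|\le\lambda^N$ for $v=f_j$ and $v=f_j'$, $0\le j\le k$,
\item[(c)] $|\Phi(t)|\le\lambda^N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that such $c$, $\lambda$ and functions exist for every $N$. Call a quantity depending on $N$ \emph{moderate} if, for some fixed $\mu$, its modulus is at most $\lambda^{-\mu}$ for all large $N$. Call it \emph{small} if, for every fixed $\mu$, its modulus is at most $\lambda^{\mu}$ for all large $N$. Both are meant uniformly in $t$. Fixed numbers are moderate because $\lambda\le1/2$. Sums, square roots and moderate multiples of small quantities are small.

Divide all variables by $|\kappa(0)|$ and freeze the static ones at their initial values. By (a) and (c), the expressions (\ref{eq:e1})--(\ref{eq:e5}) are then small, and the errors in (b) remain small. All variables are moderate, and so are $1/\nu_j$, $1/n_j$ and $1/|g|$. We work on $[0,2\pi/\nu_0]$, which has moderate length and thus lies in $[0,\lambda^{-N}]$ for large $N$.

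Let $\varphi_j$ solve $\ddot\varphi_j=-\nu_j^2\varphi_j$ with initial data $f_j(0),f_j'(0)$. The generator and the flow of this equation have moderate norms. By (b), (\ref{eq:e1}) and variation of constants, $f_j-\varphi_j$ and $f_j'-\dot\varphi_j$ are small.

Write $\varphi_0=\alpha_+\ee^{\ii\nu_0t}+\alpha_-\ee^{-\ii\nu_0t}$. At $t=0$, (\ref{eq:e2}) equals $2\ii\nu_0(|\alpha_+|^2-|\alpha_-|^2)$, so $\big||\alpha_+|-|\alpha_-|\big|$ is small. This number is the minimum of $|\varphi_0|$, attained at some $t_1\in[0,\pi/\nu_0]$ and again at $t_2=t_1+\pi/\nu_0$. For $j\ge1$, (\ref{eq:e3}) now shows that $\varphi_j(t_1)$ and $\varphi_j(t_2)$ are small, and (\ref{eq:e4}) that $|\dot\varphi_j(t_1)|/\nu_j-1$ is small. Since
$$\varphi_j(t_2)=\varphi_j(t_1)\cos\pi n_j+\nu_j^{-1}\dot\varphi_j(t_1)\sin\pi n_j,$$
also $\sin\pi n_j$ is small. Hence $n_j-m_j$ is small for an integer $m_j$, which is positive for large $N$ because $1/n_j$ is moderate. By (\ref{eq:e5}), $P(c,m)+|g|^2$ is small. Thus $P(c,m)<0$ for large $N$, contrary to $c\in\Omega$.
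\end{proof}

\begin{proof}\textbf{Theorem \ref{thm:main}}

By (\ref{eq:dual}) we may assume $p>2$. With $D,M$ from (\ref{eq:Phi}) and $N$ from Lemma \ref{lem:gap}, fix
$$N_1=3N+2D+2M,\qquad N_2=2^{N_1}(M+k+6),\qquad J=N_2+1 .$$
We construct the family in Steps 1--3 and then prove the two implications.

\textit{Step 1: the oscillators.} A \emph{mode} $z$ of order $m$ and frequency $\omega_z\in\mathbb{Z}$ is a block of complex state coordinates $z=z^{(0)},\dots,z^{(m-1)}$ on which $\dot x=Sx$ reads
$$\dot z^{(l)}=\ii\omega_zz^{(l)}+z^{(l+1)},\qquad z^{(m)}=0 .$$
All these coordinates are said to have frequency $\omega_z$, their conjugates have frequency $-\omega_z$, and frequencies add under products. The state space is regarded as real. It consists of one real block $r=r^{(0)},\dots,r^{(J-1)}$ of the same form with frequency zero, and of the following modes.

The \emph{basic} modes are the static variables and new variables $\ell,\ell_0,\dots,\ell_M$, all of order one, together with the $f_j$ and $h_j$, of order $J$. We identify $f_j',f_j''$ with $f_j^{(1)},f_j^{(2)}$. Form the words
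\begin{align*}
w_0&=\ell_0\,\ell_1\cdots\ell_M\;\ell\;\kappa\,b\,g\,a_1\cdots a_k,\\
w_j&=\ell_j\;(v_{j1}\,\ell)(v_{j2}\,\ell)\cdots(v_{jD}\,\ell)\;\ell_{j+1}\cdots\ell_M\,\ell_1\cdots\ell_{j-1}\qquad(1\le j\le M).
\end{align*}
For each word $w$ of length at least two which is a prefix of $w_0$, or a proper prefix of one of $w_1,\dots,w_M$, add a \emph{product} mode $z_w$ of order $J$. Its frequency is the sum of the frequencies of the letters of $w$. For a one-letter prefix, $z_w$ means the letter itself. Finally, for each basic or product mode $z=z_{[0]}$, add modes $z_{[1]},\dots,z_{[J]}$ of order $J$, where $z_{[l]}$ has frequency $2^l\omega_z$.

The following complex quadratic forms will be called \emph{relations}:
\begin{align}
&z_wv-rz_{wv}&&\text{for each product mode $z_{wv}$ with last letter $v$},\label{eq:r1}\\
&\textstyle\sum_{j=1}^M\gamma_j(c)\,z_{w_j^-}v_j&&\text{where $w_j=w_j^-v_j$ has last letter $v_j$},\label{eq:r2}\\
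&z_{[l]}^2-rz_{[l+1]},\quad z_{[J]}^2&&\text{for basic and product modes $z$, }0\le l<J.\label{eq:r3}
\end{align}
The terms of each relation have a common frequency. For (\ref{eq:r2}) this holds because the monomials of $\Phi$ are balanced, and we call its frequency $\omega_*$.

We claim that the basic frequencies can be chosen so that the frequencies of the relations are nonzero and distinct in absolute value. Regard all frequencies as integer linear forms in the basic ones. In a proper nonempty prefix of $w_j$, $j\ge1$, the letters among $\ell_1,\dots,\ell_M$ form a proper cyclic interval starting at $j$, so the linear form determines $j$. Two such prefixes with the same interval and the same number of letters $\ell$ are equal or differ by a single letter. Hence all these prefixes have different forms. Those of $w_0$ differ from them through $\ell_0$, and clearly from each other. The form $\omega_*$ involves all of $\ell_1,\dots,\ell_M$ but not $\ell_0$.

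Thus $\omega_*$ and the forms of the basic and product modes are distinct. Each has a coefficient equal to one. No two are opposite, since the basic forms are unit vectors and the coefficients of $\ell_0,\dots,\ell_M$ in the others are nonnegative and not all zero. Their multiples by powers of two are therefore nonzero and distinct up to sign. Any integer point outside finitely many hyperplanes now proves the claim. This fixes the integer matrix $S$.

\textit{Step 2: the input.} Each relation is a sum of terms $\alpha v\tilde v$, where $\alpha\in\mathbb{Z}[c]$ and $v,\tilde v$ are coordinates or their conjugates. Let $Fx$ list $r$, the real and imaginary parts of $z^{(0)}$ for every mode, and the real and imaginary parts of $\alpha v+\overline{\tilde v}$ for every such term. Then $F$ has entries in $\mathbb{Z}[c]$ and $(S,F)$ is observable. Moreover,
\begin{equation}\label{eq:H}
H=|Fx|^2=m_0r^2+H_1+\sum_{\text{relations }\sigma}(\sigma+\bar\sigma),
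\end{equation}
where $m_0\in\mathbb{N}$, and $H_1$ is a nonnegative combination of the $|z^{(0)}|^2$, $|f_j'|^2$ and $|f_j''|^2$.

A quadratic monomial of frequency $\omega$ lies in the generalized eigenspace of $\Lie$ for $\ii\omega$. By Step 1, each relation is therefore the spectral projection of $H$ at a nonzero eigenvalue of $\Lie$. That projection is a polynomial in $\Lie$ without constant term, and $\Lie H=(1+\Lie)q_0$. Hence \emph{every relation is a linear combination of the entries of $q$, with coefficients independent of $c$.}

Suppose that $q(x)=0$ and $x\ne0$. Then $q(\ee^{St}x)=\ee^{\Gamma t}q(x)=0$, so all relations vanish along $\ee^{St}x$. Descending in $l$ in (\ref{eq:r3}), we find that $z^{(0)}$ vanishes identically along this curve for every mode. All mode coordinates of $x$ are thus zero, and $m_0r^2=H(x)=R(x)>0$. By compactness,
\begin{equation}\label{eq:carrier}
|r|/\sqrt R+|q|/R\gtrsim1\qquad(x\ne0).
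\end{equation}

\textit{Step 3: the output.} Take $W,A,B$ from (\ref{eq:observer}). The entries of $\ee^{-S\tau}$ are rational combinations of $\tau^l\cos\omega\tau$ and $\tau^l\sin\omega\tau$ with $\omega\in\mathbb{Z}$, so their Gram matrix for the weight $\ee^{-\tau}$ on $[0,\infty)$ is rational. Factoring it over the rationals gives rational matrices $T_\mu$, independent of $c$, with $R(x)=\sum_\mu|FT_\mu x|^2$. Let $o$ be the coordinate $(z_{w_0})_{[N_1]}$. For a rational $\delta\in(0,1]$ to be chosen, let $y=Cx$ list the vectors $FT_\mu x$ and the real and imaginary parts of $\delta o$. Then
\begin{equation}\label{eq:y}
|y|^2=R+\delta^2|o(x)|^2 .
\end{equation}
This defines a rational family. It is controllable, and it is observable because $C$ is injective. The state with $r=1$ and all other coordinates zero is an equilibrium for $u=Fx$, at which $|y|=|u|$ by (\ref{eq:energy}). Applying this input on long intervals shows $\lVert G_c\rVert_p\ge1$.

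\underline{$(i)\Rightarrow(ii)$:} Let $c\in\Omega$, $u\in L_p[0,\infty)$ and $x(0)=0$. Where $x\ne0$, put $\zeta=\vartheta x/\sqrt R$, with a constant $\vartheta>0$ such that $|\zeta|\le1/2$. In this part, coordinates and polynomials in them are evaluated at $\zeta$, while $R$, $\rho$ and $\eps$ keep their meaning. By (\ref{eq:energy}),
\begin{equation}\label{eq:zeta}
|\dot R|\lesssim R\eps,\qquad\dot\zeta=S\zeta+O(\eps),
\end{equation}
and by Step 2 all relations are $O(\eps)$. Write $[w]$ for the product of the letters of $w$ and $|w|$ for its length. Induction with (\ref{eq:r1}) gives $r^{|w|-1}z_w=[w]+O(\eps)$. The words $w_1,\dots,w_M$ have equal length, so multiplying (\ref{eq:r2}) by a power of $r$ yields
\begin{equation}\label{eq:Psi}
\Psi:=\ell^D\ell_1\cdots\ell_M\,\Phi=\sum_{j=1}^M\gamma_j(c)[w_j]=O(\eps).
\end{equation}
Let $\lambda=\big|[w_0]\big|\le1/2$. Every basic mode of order one has modulus at least $\lambda$. We also have
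\begin{equation}\label{eq:o}
|o|\lesssim\lambda^{N_1}+\eps .
\end{equation}
Indeed, if $\eps$ is below a suitable positive constant, then $|r|\gtrsim1$ by (\ref{eq:carrier}). Hence $|z_{w_0}|\lesssim\lambda+\eps$, and repeated use of (\ref{eq:r3}) gives $|o|\lesssim\lambda^{2^{N_1}}+\eps$. For larger $\eps$, (\ref{eq:o}) is trivial.

The key estimate is
\begin{equation}\label{eq:key}
\rho\lambda^{N_1}\lesssim\mathcal{M}(\rho\eps).
\end{equation}
To prove it, fix $t_0$ with $x(t_0)\ne0$ and $\lambda:=\lambda(t_0)>0$. Put
$$T=\lambda^{-N}+1,\qquad\Delta=\theta\lambda^{2(N+D+M)},$$
where $\theta\in(0,1]$ is a constant chosen below. Let $t_1$ be the supremum of all $t\le t_0+T$ such that $x\ne0$ on $[t_0,t]$ and $\int_{t_0}^t\eps\le\Delta$. By (\ref{eq:zeta}), $R$ is comparable to $R(t_0)$ on $[t_0,t_1]$. In particular $x(t_1)\ne0$, so either $t_1=t_0+T$ or $\int_{t_0}^{t_1}\eps=\Delta$.

Suppose that $t_1=t_0+T$. The amplitudes $\hat z^{(l)}=\ee^{-\ii\omega_zt}z^{(l)}$ satisfy $\frac{\mathrm{d}}{\mathrm{d}t}\hat z^{(l)}=\hat z^{(l+1)}+O(\eps)$. With time counted from $t_0$, they thus satisfy (a) and (b) of Lemma \ref{lem:gap} with errors $O(\Delta)$. For small $\theta$, the moduli of $\ell,\ell_1,\dots,\ell_M$ likewise stay above $\lambda/2$. Next, (\ref{eq:zeta}) gives $|\dot\Psi|\lesssim1+\eps$. Comparing $\Psi(t)$ with its average over $[t,t+\sqrt\Delta]$ and using (\ref{eq:Psi}), we obtain $|\Psi(t)|\lesssim\sqrt\Delta$ for $t_0\le t\le t_0+\lambda^{-N}$. On this interval, therefore,
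$$|\Phi|\lesssim\lambda^{-D-M}\sqrt\Delta=\sqrt\theta\,\lambda^N .$$
Since $\Phi$ is balanced, it takes the same value on the amplitudes. For a sufficiently small constant $\theta$, this contradicts Lemma \ref{lem:gap}.

With that choice of $\theta$ we must have $\int_{t_0}^{t_1}\eps=\Delta$. Hence
$$\mathcal{M}(\rho\eps)(t_0)\gtrsim\rho(t_0)\Delta/T\gtrsim\rho(t_0)\lambda^{N_1},$$
which is (\ref{eq:key}).

By (\ref{eq:o}), (\ref{eq:key}) and (F2), $\lVert\rho\,o(\zeta)\rVert_2\lesssim\lVert\rho\eps\rVert_2$. By (\ref{eq:y}), $|y|^p-R^{p/2}\lesssim\delta^2\rho^2|o(\zeta)|^2$. Lemma \ref{lem:deficit} now gives
$$\lVert y\rVert_p^p-\int_0^\infty R^{p/2}\,\mathrm{d}t\le C_0\delta^2\Big(\lVert u\rVert_p^p-\int_0^\infty R^{p/2}\,\mathrm{d}t\Big),$$
where $C_0$ is independent of $\delta$, $u$ and $c\in\Omega$, and the bracket is nonnegative. Fix $\delta$ with $C_0\delta^2\le1$. Then $\lVert y\rVert_p\le\lVert u\rVert_p$.

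\underline{$(ii)\Rightarrow(i)$:} Let $c\notin\Omega$, take $n\in\mathbb{N}^k$ with $P(c,n)<0$, and put $n_0=1$. Constants may now depend on $c$, $n$ and $\delta$. For small $\eta>0$, let $\tau=\eta^2t$. Give $\kappa,\ell,\ell_0,\dots,\ell_M$ the amplitude $\eta$, and set
\begin{gather*}
\hat b=\eta^2,\qquad\hat a_j=\eta\sqrt{n_j},\qquad\hat g=\eta\sqrt{-P(c,n)},\\
\hat f_j=\eta\sin n_j\tau,\qquad\hat h_j=\eta\,\frac{\sin n_j\tau}{\sin\tau}.
\end{gather*}
The last function is a trigonometric polynomial, since $n_j$ is an integer. Let $\hat f_j',\hat f_j''$ be the derivatives of $\hat f_j$ with respect to $t$. After division by $\eta$, these functions annihilate (\ref{eq:e1})--(\ref{eq:e5}), so $\Phi=0$.

For $r$ near one, define the remaining amplitudes by $\hat z_{wv}=\hat z_w\hat v/r$ and $\hat z_{[l+1]}=\hat z_{[l]}^2/r$. Then $H_1$ is a smooth function of $(r,\eta,\tau)$ which is periodic in $\tau$ and vanishes at $\eta=0$. By the implicit function theorem, $m_0r^2+H_1=m_0$ has a smooth solution $r(\eta,\tau)$ for small $\eta$, periodic in $\tau$, with $r(0,\tau)=1$. With this $r$, let the higher coordinates of each block be the successive $t$-derivatives of the zeroth one, and multiply each mode by $\ee^{\ii\omega_zt}$.

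This gives a bounded curve $x_\eta$ on $\R$. The amplitudes of the modes of order one are constant, and in all other blocks the $J$th $t$-derivative is $O(\eta^{2J})$. Hence
$$\dot x_\eta=Sx_\eta+O(\eta^{2J}).$$
All relations vanish along $x_\eta$, except for $z_{[J]}^2=O(\eta^{2^{J+1}})$. By (\ref{eq:H}), the input $u=Fx_\eta$ thus satisfies $|u|^2=m_0+O(\eta^{2J})$. The word $w_0$ has $M+k+5$ letters, of which $b$ has size $\eta^2$ and the others have size comparable to $\eta$. Therefore $|o(x_\eta)|\gtrsim\eta^{N_2}$.

Let $x$ be the bounded solution of $\dot x=Ax+Bu$ on $\R$. Since $Sx_\eta=Ax_\eta+Bu$ and $A$ is Hurwitz, both $x-x_\eta$ and $e$ are $O(\eta^{2J})$. Then (\ref{eq:energy}) gives $R=m_0+O(\eta^{2J})$. As $J>N_2$, (\ref{eq:y}) shows that $\inf_t|y(t)|>\sup_t|u(t)|$ for small $\eta$. Finally, apply $u$ on $[0,T]$ only, from zero initial state. On this interval the output differs from $y$ by an exponentially decaying transient, and letting $T\to\infty$ gives $\lVert G_c\rVert_p>1$.
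\end{proof}

\begin{proof}\textbf{Corollary \ref{cor:char}}

Theorem \ref{thm:main} gives $(i)\Rightarrow(ii)$. Conversely, by density, $\lVert G_c\rVert_p>1$ holds exactly when $\int_0^T|y|^p\,\mathrm{d}t-\lVert u\rVert_p^p>0$ for some $T\in\mathbb{N}$ and some compactly supported step function $u$ with rational data. This difference is a computable continuous function of $c$, uniformly in $(T,u)$. One can therefore enumerate rational balls whose union meets the cube precisely where one of these functions is positive.
\end{proof}

\begin{proof}\textbf{Corollary \ref{cor:undec}}

For (a), remove from $[0,1]$ the open interval with center $2^{-j}$ and radius $2^{-j-2}$ whenever the $j$th Turing machine halts. Theorem \ref{thm:main} gives a rational family such that
\begin{equation}\label{eq:halt}
\lVert G_{2^{-j}}\rVert_p\le1\iff\text{the $j$th machine does not halt}.
\end{equation}

For (b), enumerate all rational open balls $I_1,I_2,\dots$ in $\R^d$. Compute finite unions $V_j$ of rational open intervals such that $V_j$ meets the middle-thirds Cantor set exactly in the points whose $j$th ternary digit is $2$. The set $[0,1]^{d+1}\setminus\bigcup_jI_j\times V_j$ is effectively closed. Its section at a point $\alpha$ of the Cantor set is the cube minus the balls selected by the digits of $\alpha$, and every closed subset of the cube has this form. Apply Theorem \ref{thm:main}.
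\end{proof}

\begin{proof}\textbf{Proposition \ref{prop:cone}}

Apply Theorem \ref{thm:main} to $\Omega=\{0\}\cup\{2^{-j}\mid j\in\mathbb{N}\}$. If the non-strict bound were definable, so would be $\Omega$, contrary to o-minimality. If the strict bound were definable, so would be the non-strict one, since $\lVert(A,B,C)\rVert_p\le1$ means that $\lVert(A,B,\theta C)\rVert_p<1$ for all $\theta\in(0,1)$. Finally, (\ref{eq:conic}) and its strict version are first order statements about $K,L,m^*$.
\end{proof}

\begin{proof}\textbf{Proposition \ref{prop:storage}}

If such a filter and such a $V$ exist, integration gives $\lVert G\rVert_p\le1$, because $(x,\xi)$ starts at and tends to the origin. Fix a rational system, a filter order, and a semialgebraic description of the graph of $V$ with undetermined real coefficients. As $p$ is rational, the existence of suitable coefficients and of $A_f,B_f$ is a first order sentence over the real field, and hence decidable. The set of $j$ for which the system $G_{2^{-j}}$ in (\ref{eq:halt}) has such a certificate is thus computably enumerable. It is contained in the set of non-halting machines, which is not computably enumerable. So some $G_{2^{-j}}$ has gain one and no certificate.
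\end{proof}

\begin{proof}\textbf{Theorem \ref{thm:fir}}

\underline{$(ii)\Rightarrow(i)$:} For $p=1,2,\infty$ the gains are respectively
$$\max_{|v|=1}\sum_j|G_jv|,\qquad\max_{z\in\mathbb{C},\,|z|=1}\Big\lVert\sum_jG_jz^j\Big\rVert,\qquad\max_{|v|=1}\sum_j|G_j^Tv|,$$
so the question is a first order sentence over the real field.

\underline{$(i)\Rightarrow(ii)$:} By duality, it suffices to reduce (F3) to the gain problem for rational $p=2s>2$. Let $\mu_j$ be the center of $U_j$. For a sufficiently large computable integer $\varrho$, a pair $(a,b)\in\R^2\times\R^2$ is a step of the piecewise affine map exactly when the equations
\begin{gather*}
\sigma_j^2=\sigma_j,\qquad\sum_j\sigma_j=1,\qquad b=\sum_j\sigma_j\phi_j(a),\\
\Big(a-\sum_j\sigma_j\mu_j\Big)_l^2+w_l^2=\frac14\quad(l=1,2),\qquad|(a,b,\sigma,w)|^2=\varrho
\end{gather*}
have a real solution $(\sigma,w)$ with $w\in\R^3$. Homogenize them to rational quadratic forms $q_1,\dots,q_{N-1}$ in $\xi=(\xi_0,a,b,\sigma,w)$, adding zero forms until $N^{1/2-1/p}$ is an integer. By the last equation, every nonzero common zero has $\xi_0\ne0$. After scaling down the forms, we can write $|\xi|^2+q_j(\xi)=|L_j\xi|^2$ with rational $L_j$. Put $L_0=I$ and $L\xi=(L_j\xi)_{0\le j<N}$. Let $\Pi$ be the orthogonal projection, a rational matrix, onto
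$$\{(L\xi,L\xi')\mid\xi_0'=\xi_0,\ a'=b\}.$$
For an input $u=(u_0,\dots,u_{N-1})$ partitioned like $L\xi$, define
$$v(t)=(u_j(t+j))_{0\le j<N},\qquad y(t)=\Pi\big(v(t),v(t+N)\big).$$

Write $\langle v\rangle=\sum_j|v_j|^p$. By the power mean inequality,
$$\Delta(v,v'):=(2N)^{s-1}(\langle v\rangle+\langle v'\rangle)-|\Pi(v,v')|^p\ge0 .$$
Equality holds only if $(v,v')$ lies in the range of $\Pi$ and all its $2N$ blocks have the same norm. In that case either $v=v'=0$, or $v$ and $v'$ are both nonzero and encode consecutive steps of the map. Put $\gamma=\sqrt2N^{1/2-1/p}$ and $\Sigma=\sum_t\langle v(t)\rangle$. Then
\begin{equation}\label{eq:fir}
\lVert y\rVert_p^p=\gamma^p\Sigma-\sum_t\Delta\big(v(t),v(t+N)\big),\qquad\Sigma\le\lVert u\rVert_p^p,
\end{equation}
so the gain is at most $\gamma$.

If there is an infinite orbit, encode its steps by $\xi(m)$ with $\xi_0(m)=1$. Let $u_j(mN+j)=L_j\xi(m)$ for $0\le m<T$, and let all other values be zero. Then $\lVert u\rVert_p^p=TN(1+\varrho)^s$ and $\lVert y\rVert_p^p\ge(T-1)(2N)^s(1+\varrho)^s$. Letting $T\to\infty$ shows that the gain equals $\gamma$.

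If there is no infinite orbit, then by compactness there is $T$ such that no orbit has $T$ steps. The function $\sum_{m=0}^{T-1}\Delta(v^m,v^{m+1})$ of $(v^0,\dots,v^T)$ is then positive away from the origin. It is continuous and homogeneous of degree $p$, so it is at least $\theta\langle v^0\rangle$ for some $\theta\in(0,1)$. Take $v^m=v(t+mN)$ and sum over $t$. By (\ref{eq:fir}), $\lVert y\rVert_p^p\le(\gamma^p-\theta/T)\lVert u\rVert_p^p$, so the gain is less than $\gamma$.

Finally, delay $y$ by $2N$ steps and replace it by $(y,y)/(2N^{1/2-1/p})$. The result is a causal finite impulse response system with rational coefficients, whose gain is less than one exactly when there is no infinite orbit.
\end{proof}

\section{Conclusions}\label{sec:concl}
For real multivariable LTI systems with Euclidean spatial norms, $p=2$ is the only exponent in $(1,\infty)$ for which the gain bound is given, in every dimension, by a conic inequality with o-minimal data. For all other exponents in this range the non-strict bound is undecidable, and one family of systems of fixed size reproduces every closed subset of a given cube. The two gain results unified in \cite{vmr} thus do not extend to a scale of such exact tests for general LTI systems.

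We have not determined whether the same holds for scalar systems or for other spatial norms, nor whether the strict bound is decidable in continuous time. It would also be of interest to find the smallest state dimension at which undecidability sets in.

\end{document}
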